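# Short Proofs of the Bunn–Ostrovsky Throughput Bounds for Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunn and Ostrovsky studied end-to-end routing in an asynchronous network of $n$ nodes whose edges are scheduled by an adversary. Their main theorem says that the best on-line protocol loses a factor $\Theta(n)$ in throughput against the off-line optimum. We give short, self-contained proofs of both halves of this theorem. As in their analysis, protocols are deterministic, packets are moved rather than copied, dropped or encoded, and each internal node holds at most $C$ packets. We show:

- For every $C$, no on-line protocol guarantees a factor below $n-2$. The proof is one telescoping sum.
- For every $C>2n^2$, a local balancing protocol guarantees the factor $(n-2)/(1-2n^2/C)$. The proof is one invariant, maintained on every cut.

Under the original assumption $C\ge 8n^2$, the two bounds are within a factor $4/3$ of each other, and their ratio tends to $1$ as $C/n^2$ grows.

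# 1 Introduction

A Sender wants to pass a stream of packets to a Receiver through a network that promises almost nothing. Links become available in an arbitrary order, messages suffer arbitrary delays, and each intermediate node has bounded memory and only local knowledge. No absolute delivery rate can be guaranteed in such a network, so a protocol is measured against one that knows the whole schedule in advance.

Bunn and Ostrovsky [6] formalized this setting and gave matching linear bounds on the loss in throughput. The purpose of this paper is to prove those bounds by elementary arguments of about a page each.

## 1.1 Previous Work

**Competitive Analysis of Asynchronous Routing.** The comparison with an off-line optimum goes back to Sleator and Tarjan [9]. The model and the theorem considered here are from [6], which gives the lower bound $(n-2)/7$ and states the upper bound $8n$ for $C\ge 8n^2$. The same authors later treated networks with corrupt nodes [7, 8]. We are not aware of a later simplification of either proof. Our adversary is essentially the auxiliary adversary of [6, Appendix A] without its sorting step, but our analysis of it is different.

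**End-to-End Communication.** Passing packets from fuller nodes to emptier ones is the principle of the Slide protocol [1, 2]. Our protocol is a pared-down form of the variant Slide+ of [6]. From Slide+ we take the idea that both ends of an edge decide on a transfer using the heights they reported when that edge was last honored.

**Balancing in Adversarial Networks.** Awerbuch, Berenbrink, Brinkmann and Scheideler [4] proved that balancing keeps queues bounded when there is a single receiver. Awerbuch, Brinkmann and Scheideler [5] obtained near-optimal throughput when the on-line buffers are sufficiently larger than the off-line ones. The work closest to ours in technique is that of Anshelevich, Kempe and Kleinberg [3]. They prove stability of balancing through an invariant on every set of nodes, with a bound depending on the size of the set, and compare a first violating set with sets that differ from it by one node. Lemma 4.3 adapts their method to throughput with equal buffers, by scaling the off-line heights by about $1/n$.

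## 1.2 Motivation

The arguments of [6] fill three appendices. The lower bound reduces one adversary to another, and then studies an exponentially weighted, truncated potential according to which of its terms are truncated. The upper bound groups nodes into "families" and follows how these split and merge. It then handles outdated information with "ghost packets" and a further charging argument.

Three observations make these steps unnecessary.

1. Against the adversary of the lower bound, the total distance that the packets advance in a cycle is bounded by a telescoping sum.
2. For the upper bound, it suffices to compare the numbers of packets that the two protocols have moved across each cut.
3. A delayed transfer can be counted when it is *determined* rather than when it is carried out. At that earlier moment, the heights on which it depends are current.

## 1.3 Our Results

Both statements concern deterministic protocols that move packets without copying, dropping or encoding them. The on-line and off-line protocols have the same memory bound $C$.

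**Theorem 1 (Informal).** *For every on-line protocol there is a schedule on which an off-line protocol delivers at least $n-2$ times as many packets.*

**Theorem 2 (Informal).** *If $C\ge 8n^2$, a local on-line protocol is within a factor $4(n-2)/3$ of every off-line protocol on every schedule, up to an additive term $O(n^2C)$.*

Theorem 2 holds in the fully asynchronous model. It is proved for our protocol, not for Slide+ itself. In particular, we remove the transfer threshold of about $C/n$ used in [6], for a reason explained in Appendix A. Our proofs use no outside results.

# 2 The Model

The network is the complete graph on $n\ge3$ nodes: a Sender $S$ with an unlimited supply of packets, a Receiver $R$, and $n-2$ *internal* nodes. A missing link corresponds to an edge that is never used. A *message* consists of control information and at most one packet. Nodes hand their messages to an adversary, which stores them until delivery.

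In each *round* the adversary *honors* an edge $E(u,v)$ of its choice, and two things happen in order.

1. The adversary delivers one stored message from $u$ to $v$ and one from $v$ to $u$, where such messages exist.
2. The nodes $u$ and $v$, having seen the edge and the deliveries, may hand over new messages.

The schedule of edges is unrestricted. An *on-line* protocol knows nothing about its future, while an *off-line* protocol knows all of it. A protocol is *local* if each node acts only on what it has seen in its own rounds.

**Storage.** At any time each packet is *held* by exactly one node, initially $S$. A packet in an undelivered message is still held by the node that sent it. On delivery it either changes hands or stays with that node. Thus a round $E(u,v)$ passes at most one packet from $u$ to $v$ and at most one from $v$ to $u$, and it moves no others. The *height* $H_v$ is the number of packets held by $v$. Internal nodes must obey $H_v\le C$, and $R$ keeps everything it receives.

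These rules bind on-line and off-line protocols alike. They make explicit the accounting used in [6]: see Claim A.3 and Lemma B.17 there, and also [8, Definition 5].

Let $f^{\mathcal A}_{\mathcal P}(t)$ be the height of $R$ after $t$ rounds of protocol $\mathcal P$ against adversary $\mathcal A$.

**Definition 2.1.** A protocol $\mathcal P$ is *$\lambda$-competitive* if there is a number $g=g(n,C)$ such that
$$f^{\mathcal A}_{\mathcal P'}(t)\le \lambda\, f^{\mathcal A}_{\mathcal P}(t)+g$$
for all adversaries $\mathcal A$, off-line protocols $\mathcal P'$ and times $t$.

The definition in [6] allows a further absolute constant in front of $\lambda$. Its "optimal competitive ratio $1/n$" therefore means that the best $\lambda$ is $\Theta(n)$. The next two theorems imply the theorems with the same numbers in [6].

**Theorem 2.2.** *Let $C\ge1$. For every deterministic on-line protocol $\mathcal P$ in this model, local or not, there are an adversary $\mathcal A$ and an off-line protocol $\mathcal P'$ such that, for all $\alpha\in\mathbb N$ and $t=\alpha(n-1)(C+1)$,*
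$$f^{\mathcal A}_{\mathcal P'}(t)=\alpha C\qquad\text{and}\qquad f^{\mathcal A}_{\mathcal P}(t)\le\frac{\alpha C}{n-2}.$$
*Hence $\mathcal P$ is not $\lambda$-competitive for any $\lambda<n-2$.*

**Theorem 2.3.** *Let $C>2n^2$. There is a deterministic, local, on-line protocol $\mathcal P$ in this model such that, for all $\mathcal A$, $\mathcal P'$ and $t$,*
$$f^{\mathcal A}_{\mathcal P'}(t)\le\frac{n-2}{1-2n^2/C}\,\Big(f^{\mathcal A}_{\mathcal P}(t)+nC\Big).$$

For $C\ge8n^2$ the right side is at most $\frac43 n f^{\mathcal A}_{\mathcal P}(t)+\frac43n^2C$. The bound stated in [6, Theorem C.1] has $8$ in place of $\frac43$.

# 3 The Lower Bound on the Competitive Ratio

The adversary traces a path from $S$ to $R$. Whenever two internal nodes meet, it continues from the one that $\mathcal P$ has left emptier.

Put $m=n-2$. Name the internal nodes $N_1,\dots,N_m$ in any order, and let $N_0=S$ and $N_{m+1}=R$. For $i\ge1$, write $H_i$ for the height under $\mathcal P$ of the node currently named $N_i$. The schedule is a sequence of *cycles*, each consisting of *phases* $i=0,1,\dots,m$. Phase $i$ has two steps.

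1. Honor $E(N_i,N_{i+1})$ for $C+1$ rounds, delivering the oldest messages first.
2. If $1\le i<m$ and now $H_i<H_{i+1}$, exchange the names of these two nodes.

Names carry over from one cycle to the next. We measure the progress of $\mathcal P$ by
$$\Psi=\sum_{i=1}^{m+1}(i-1)H_i .$$

**Lemma 3.1.** *Each cycle increases $\Psi$ by at most $C$.*

*Proof.* Phase $0$ does not change $\Psi$. For $1\le i\le m$, let $c_i$ be the value of $H_i$ at the start of phase $i$, and put $c_{m+1}=0$.

Phase $i$, including its second step, preserves the sum $H_i+H_{i+1}$ and every other height. So it increases $\Psi$ by exactly the amount by which it decreases $H_i$. The phase ends with $H_i\ge c_{i+1}$. Indeed, for $i<m$ the second step ensures $H_i\ge H_{i+1}=c_{i+1}$, and for $i=m$ the inequality is trivial. The increase over the cycle is therefore at most
$$\sum_{i=1}^m(c_i-c_{i+1})=c_1\le C.\qquad∎$$

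*Proof of Theorem 2.2.* Initially $\Psi=0$, and at all times $\Psi\ge mH_{m+1}$. By Lemma 3.1, $\mathcal P$ delivers at most $\alpha C/m$ packets in $\alpha$ cycles.

Since $\mathcal P$ is deterministic, the schedule and the exchanges of names are fixed in advance, and $\mathcal P'$ may depend on them. A phase is long enough to move $C$ packets across its edge: one is sent in each of the first $C$ rounds and arrives in the next round.

In phase $0$, let $\mathcal P'$ move $C$ packets to $N_1$. In phase $i\ge1$, let it move them across the edge, unless the phase will end with an exchange of names, in which case it leaves them where they are. Either way they end the phase at the node named $N_{i+1}$. So $\mathcal P'$ delivers $C$ packets in every cycle. ∎

# 4 An On-line Local Protocol Meeting the Bound

We first describe the protocol, then extract the one property of it that matters, and finally show that this property bounds the competitive ratio.

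## 4.1 Description of the Protocol

Assume $C>2n^2$. When $E(u,v)$ is honored, $u$ acts as follows, and $v$ acts symmetrically.

1. **Settle.** Skip this step if the edge has not been honored before. Otherwise $u$ has just received the number that $v$ announced the last time the edge was honored, and it remembers its own number from that round. If the two numbers differ, the packet attached to the larger one changes hands. Any other attached packet stays with the node that sent it.

2. **Announce.** Node $u$ sends $v$ the number
$$a_u=\begin{cases}C-n&\text{if }u=S,\\ n&\text{if }u=R,\\ \text{the point of }[n,\,C-n]\text{ nearest to }H_u&\text{otherwise.}\end{cases}$$
If $a_u>n$, it attaches a packet that it holds and that is in no other undelivered message.

At most one message waits in each direction of each edge. The two endpoints therefore compare the same pair of numbers and agree on the outcome. The larger of two different announcements exceeds $n$, so it comes with a packet. The Sender never gains a packet, and the Receiver never loses one.

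If a round $E(u,v)$ ends with $a_u>a_v$, we say that it *books* a transfer from $u$ to $v$. The transfer is *pending* until it is settled, and each edge has at most one pending transfer. For $v\ne S$, let $I_v$ and $O_v$ count the pending transfers into and out of $v$. The *booked height* of $v$ is
$$x_v=H_v+I_v-O_v,\qquad\text{so that}\qquad |x_v-H_v|<n. \tag{1}$$
Booked heights are used only in the analysis.

**Lemma 4.1.** *A packet is available whenever Step 2 calls for one. Every internal node $v$ always satisfies $H_v\le C$ and $0\le x_v\le C$.*

*Proof.* An internal node that announces more than $n$ holds more than $n$ packets, of which at most $n-2$ are attached to messages on its other edges. So a packet is available. Distinct pending transfers out of $v$ use distinct packets held by $v$, so $O_v\le H_v$ and $x_v\ge0$.

The sum $H_v+I_v$ increases only when a transfer into $v$ is booked. At that moment $a_v<C-n$, so $H_v<C-n$, while $I_v<n$. Hence $H_v+I_v\le C$ at all times, which bounds both $H_v$ and $x_v$. ∎

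## 4.2 Competitive Analysis of the Protocol

Fix a schedule. A *flow* is a vector $x=(x_v)_{v\ne S}$ that starts at zero and changes as follows: in a round $E(u,v)$, either nothing happens or one unit moves from one endpoint to the other. No count is kept at $S$.

The heights of any protocol form a flow. So do the booked heights of our protocol, because settling a transfer leaves them unchanged and booking one moves a unit across the honored edge.

The *levels* of a flow $x$ are $\ell_S=C$, $\ell_R=0$, and $\ell_v=x_v$ for internal $v$. We call $x$ *$\Delta$-balancing* if every round $E(u,v)$ that ends with $\ell_u-\ell_v\ge\Delta$ has moved a unit from $u$ to $v$. This is required for both orderings of the endpoints.

**Lemma 4.2.** *The booked heights are $\Delta$-balancing for every $\Delta>2n$.*

*Proof.* At the end of a round, each endpoint $w$ satisfies $|\ell_w-a_w|\le n$. For $S$ and $R$ this holds by definition. For internal $w$ it follows from (1) and Lemma 4.1:

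- If $H_w<n$, then $a_w=n$ and $x_w\in[0,2n]$.
- If $H_w>C-n$, then $a_w=C-n$ and $x_w\in[C-2n,C]$.
- Otherwise $a_w=H_w$.

Thus $\ell_u-\ell_v>2n$ forces $a_u>a_v$, so the round has booked a transfer from $u$ to $v$. ∎

The next lemma is the core of the upper bound. It concerns arbitrary flows and any $C>0$.

**Lemma 4.3.** *Let $0<\Delta<C/(n-1)$, and put*
$$\varepsilon=\frac{1-(n-1)\Delta/C}{n-2}\in(0,1).$$
*Let $x$ be a $\Delta$-balancing flow. Let $y$ be a flow on the same schedule such that $0\le y_v\le C$ always holds at every internal node $v$. Then at all times*
$$\varepsilon\, y_R\le x_R+(n-2)C.$$

*Proof.* For $1\le k\le n-1$ define
$$\theta_k=\Delta+(k-1)(\varepsilon C+\Delta),\qquad B_k=\sum_{j=k}^{n-2}\theta_j .$$
By the choice of $\varepsilon$, the numbers $\theta_k$ rise in equal steps from $\theta_1=\Delta$ to $\theta_{n-1}=C$.

A *cut* is a set $W$ of nodes that contains $R$ but not $S$. We claim that every cut always satisfies
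$$d(W):=\sum_{w\in W}(\varepsilon y_w-x_w)\ \le\ B_{|W|}. \tag{2}$$
The lemma follows by taking $W=\{R\}$, since $B_1\le(n-2)C$.

Initially (2) holds, because $B_k\ge0$. Suppose it fails at some time. Take the first round after which it fails, let $W$ be a violating cut, and put $k=|W|$.

This round increased $d(W)$, so its edge $E(u,v)$ has $u\notin W$ and $v\in W$. Moreover, $x$ did not move a unit from $u$ to $v$, since otherwise the change in $d(W)$ would have been at most $\varepsilon-1<0$. We now bound the two levels at the end of the round.

*First, $\ell_u\ge\theta_k$.* This is clear if $u=S$. Otherwise $W\cup\{u\}$ is a cut containing both endpoints. The round did not change its value of $d$, so it still satisfies (2). Hence
$$x_u\ \ge\ x_u-\varepsilon y_u\ =\ d(W)-d(W\cup\{u\})\ >\ B_k-B_{k+1}\ =\ \theta_k .$$

*Second, $\ell_v\le\theta_k-\Delta$.* This is clear if $v=R$. Otherwise $W\setminus\{v\}$ is a cut containing neither endpoint, so it too still satisfies (2). Hence
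$$x_v\ =\ \varepsilon y_v+d(W\setminus\{v\})-d(W)\ <\ \varepsilon C+B_{k-1}-B_k\ =\ \varepsilon C+\theta_{k-1}\ =\ \theta_k-\Delta .$$

So the round ended with $\ell_u-\ell_v\ge\Delta$, although $x$ moved no unit from $u$ to $v$. This contradicts the assumption that $x$ is $\Delta$-balancing. ∎

*Proof of Theorem 2.3.* Let $x$ be the booked heights of our protocol $\mathcal P$, and let $y$ be the heights of $\mathcal P'$. Take $\Delta=2n^2/(n-1)$. Then $2n<\Delta<C/(n-1)$, so Lemmas 4.2 and 4.3 apply, with $\varepsilon=(1-2n^2/C)/(n-2)$. After $t$ rounds we have $y_R=f^{\mathcal A}_{\mathcal P'}(t)$, and $x_R\le f^{\mathcal A}_{\mathcal P}(t)+n$ by (1). Therefore
$$\varepsilon f^{\mathcal A}_{\mathcal P'}(t)\ \le\ f^{\mathcal A}_{\mathcal P}(t)+n+(n-2)C\ \le\ f^{\mathcal A}_{\mathcal P}(t)+nC.\qquad∎$$

# 5 Conclusion

For deterministic protocols in the model of Section 2, with $C>2n^2$, the best competitive factor lies between $n-2$ and $(n-2)/(1-2n^2/C)$. This recovers the theorem of Bunn and Ostrovsky and identifies $n-2$ as the limiting value for large memory. Like the original argument, our lower bound relies on conservation of packets, and it makes no claim about protocols that copy or encode them.

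# Appendix

## A The Semi-Asynchronous Model and the Transfer Threshold

This appendix is not needed for Theorems 2.2 and 2.3.

As an intermediate step, [6, Section 4] considers a *semi-asynchronous* model, in which the endpoints of the honored edge exchange their current heights and a packet within the round. The factor $4n$ is stated there for $C\ge2n$. Lemma 4.3 gives the factor $2n$ in that range.

**Corollary A.1.** *In the semi-asynchronous model with $C>n$, let $\mathcal P$ move a packet from the higher endpoint to the lower one whenever their heights differ, counting $S$ as $C$ and $R$ as $0$. Then for all $\mathcal A$, $\mathcal P'$ and $t$,*
$$f^{\mathcal A}_{\mathcal P'}(t)\le\frac{n-2}{1-n/C}\,\Big(f^{\mathcal A}_{\mathcal P}(t)+nC\Big).$$

*Proof.* Internal heights stay in $[0,C]$. A round $E(u,v)$ that moves no packet from $u$ to $v$ ends with $\ell_u-\ell_v\le1$. So the heights are $\Delta$-balancing for $\Delta=n/(n-1)$, and Lemma 4.3 applies. ∎

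The version of Slide in [6, Section 4.1] moves a packet between internal nodes only when their heights differ by at least $C/n$. That threshold is too large for the linear bound stated there, because along a path the required gaps use up nearly the whole range of heights.

**Proposition A.2.** *Suppose that $n$ divides $C$ and $C\ge n^2$. In the semi-asynchronous model, Slide with threshold $C/n$ is not $\lambda$-competitive for any $\lambda<n(n-2)/5$.*

*Proof.* Use the adversary and notation of Section 3, and put $\gamma=C/n-2>0$. We claim that for each $1\le i<m$, the node $N_{i+1}$ is empty until a packet first crosses $E(N_i,N_{i+1})$, and that $H_i-H_{i+1}\ge\gamma$ from then on.

This follows by induction on the rounds. While the claim holds, no packet moves backward and no names are exchanged. A forward move across $E(N_i,N_{i+1})$ leaves a gap of at least $\gamma$ there, and forward moves across other edges cannot narrow that gap.

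If Slide never delivers a packet, we are done. Otherwise, in every cycle after its first delivery, each phase $1\le i<m$ ends with $H_i\ge c_{i+1}+\gamma$. The sum in Lemma 3.1 then bounds the increase of $\Psi$ per cycle by
$$C-(n-3)\gamma\ \le\ 3C/n+2n\ \le\ 5C/n .$$
In the long run Slide therefore delivers at most $5C/(n(n-2))$ packets per cycle, while the off-line protocol delivers $C$. ∎

Slide+ uses the threshold $C/n-2n$, which is nearly the same when $C$ is large. This is why Section 4 uses no threshold. The issue concerns only the choice of a parameter: Theorem 2.3 of [6] asserts that some protocol achieves a linear factor, and Section 4 proves that assertion.
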